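# A Short Proof of the Data-free Guarantee for Probabilistic Multi-variable Branching

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Chen, Gao, Zhang, Ge, Liu and Ye that the LP relaxation of a random knapsack problem predicts almost all coordinates of the integer optimum. The proof consists of one union bound, based on the volume of a simplex, and one exchange of items. It needs no concentration inequality and no auxiliary lemma. It also strengthens the theorem: the number of wrong predictions is at most $11\sqrt n$ rather than $O(n^{3/4})$, the failure probability is smaller, and the bound holds for all capacities at once.

## 1 Introduction

Probabilistic multi-variable branching (PMVB) [2] uses a prediction of the optimal solution to speed up a mixed integer program. It collects the variables predicted to be 1 in a set $\mathcal U$ and those predicted to be 0 in a set $\mathcal L$, and branches on the sum of the variables in each set. When there are no training data, the LP relaxation supplies the prediction.

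The guarantee for this data-free method is Theorem 4.1 of [2]. It states that on a random knapsack problem with $n$ items, with high probability, each of $\mathcal U$ and $\mathcal L$ contains at most $4\sqrt2\,n^{3/4}$ wrong predictions. We take it as the main theorem of [2], since the other two theorems there are each derived by one application of a classical tail inequality (see **Appendix A**).

The proof in [2] has several stages. It applies Bernstein's inequality on a grid of intervals to count the items whose profit-to-weight ratios are near the LP threshold. An exchange inequality and a choice of grid width then bound the total weight of the items dropped from $\mathcal U$. Finally, a second use of the grid and an extremal estimate for subset sums convert this weight into a number of items.

Comparing a knapsack optimum with the LP solution is an old idea. Lueker [7] bounds the integrality gap of random instances by exchanging items to fill unused capacity. In [1, 4, 5], each disagreement with the LP solution is charged its reduced cost, and the total is compared with that gap. These works draw profits independently of weights, so their model differs from the present one. Jin [6, Lemma 20] uses a greedy refill to limit the contribution of low-ratio items in a deterministic setting. We borrow the reduced-cost identity and the refilling idea from this literature. The simplex estimate below is also standard.

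Our contributions are as follows.

First, we simplify the proof by refilling the knapsack with the *lightest wrongly predicted items*. The capacity left unused is then less than the weight of every remaining wrongly predicted item, so the weights cancel when profits are compared. This counts the errors directly and treats $\mathcal U$ and $\mathcal L$ together.

Second, the same argument gives a stronger statement, summarized in **Table 1**.

**Table 1:** Comparison of the two proofs.

| | Theorem 4.1 of [2] | This paper |
|---|---|---|
| Probabilistic tool | Bernstein's inequality on a grid | Volume of a simplex |
| Wrong predictions | $4\sqrt2\,n^{3/4}$ in each set | $11\sqrt n$ in total |
| Failure probability | $\lceil 2\sqrt n\rceil e^{-\sqrt n/8}$ | $e^{-\sqrt n}$ |
| Capacity | $b=\gamma n$, $\gamma\in(0,\frac12)$ | All $b>0$ at once |

### 1.1 Outline of the paper

**Section 2** states the model and contains the whole proof. **Section 3** extracts from it an inequality that can be certified on a given instance, and **Section 4** concludes. **Appendix A**, which the proof does not use, discusses the other theorems of [2].

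## 2 Data-free PMVB through greedy refilling

### 2.1 Random knapsack and its LP relaxation

Consider the problem

$$
\max_{\mathbf y\in\{0,1\}^n}\ \langle \mathbf c,\mathbf y\rangle\quad\text{subject to}\quad\langle \mathbf a,\mathbf y\rangle\le b, \tag{1}
$$

with $b>0$, under the two assumptions of [2]:

**A1:** (Uniform weights) The weights $a_1,\dots,a_n$ are independent and uniform on $[0,1]$.

**A2:** (Uniform ratios) The profits are $c_i=f_ia_i$, where $f_1,\dots,f_n$ are independent and uniform on $[0,1]$.

We do not need the two sequences to be independent of each other. Discarding a null event, we assume that all $a_i$ and $f_i$ are positive and that the $f_i$ are distinct. Write $a(S)=\sum_{i\in S}a_i$.

Let $\mathbf y^\star$ be an optimal solution of (1), and let $\tilde{\mathbf y}$ be optimal for its relaxation to $[0,1]^n$. Define

$$
\mathcal U=\{i:\tilde y_i=1\},\qquad \mathcal L=\{i:\tilde y_i=0\},\qquad \mathcal D=\{i\in\mathcal U\cup\mathcal L: y_i^\star\ne\tilde y_i\}.
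$$

Thus $\mathcal D$ is the set of wrong predictions.

The unique LP optimum fills the knapsack in decreasing order of $f_i$ [3], because profit strictly increases when spare capacity is used or weight is moved to a higher ratio. If $\tilde{\mathbf y}$ is integral, then $\mathbf y^\star=\tilde{\mathbf y}$ and $\mathcal D$ is empty. Otherwise $\tilde{\mathbf y}$ has exactly one fractional coordinate $k$, and

$$
\mathcal U=\{i:f_i>f_k\},\qquad \mathcal L=\{i:f_i<f_k\},\qquad a(\mathcal U)<b<a(\mathcal U)+a_k. \tag{2}
$$

### 2.2 Analysis of the wrong predictions

**Theorem 2.1.** *Under **A1** and **A2**, with probability at least $1-e^{-\sqrt n}$, we have $|\mathcal D|\le 11\sqrt n$ for every capacity $b>0$ and every optimal solution $\mathbf y^\star$.*

*Proof.* Let $m=\lceil5\sqrt n\rceil$. Since $2m-1\le 11\sqrt n$, it suffices to show $|\mathcal D|<2m$. We may therefore assume $n\ge 2m$.

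**The union bound.** Consider the event that

$$
a(S)>1\quad\text{and}\quad\sum_{i\in S}|f_i-f_j|>1\qquad\text{for all $S\subseteq[n]$ with $|S|=m$ and all $j\notin S$.} \tag{3}
$$

The simplex $\{\mathbf x\in\mathbb R_+^m:\sum_i x_i\le1\}$ has volume $1/m!$. So, for fixed $S$, the first inequality fails with probability $1/m!$. Given $f_j$, the variables $|f_i-f_j|$, $i\in S$, are independent with densities at most 2, so the second fails with probability at most $2^m/m!$. Hence (3) fails with probability at most

$$
\binom nm\frac{1+(n-m)2^m}{m!}\le n\,\frac{(2n)^m}{(m!)^2}\le n\Big(\frac{2e^2}{25}\Big)^m\le e^{-\sqrt n},
$$

where we used $m!\ge(m/e)^m$, $2e^2/25<e^{-1/2}$ and $n\le e^{\sqrt n}$.

**The exchange.** Suppose that (3) holds and that $|\mathcal D|\ge2m$ for some $b$ and $\mathbf y^\star$. Then (2) applies. Let $F$ consist of the $m$ lightest items of $\mathcal D$, and let $w$ be the largest weight in $F$. Start from the feasible set $\mathcal U\setminus F$. Try to insert $k$ and then, one at a time, the items of $F$, keeping each item that fits. Let $\mathbf z$ be the resulting feasible 0/1 vector.

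Some item of $F$ is rejected. Otherwise all of $F$ would fit on top of $\mathcal U\setminus F$, so $k$ would have been accepted too, since $a_k\le1<a(F)$. The knapsack would then contain $\mathcal U\cup\{k\}$, contrary to (2). It follows that

$$
\langle\mathbf a,\mathbf z\rangle>b-w\ge\langle\mathbf a,\mathbf y^\star\rangle-w.
$$

Now compare profits using the identity

$$
\langle\mathbf c,\mathbf z-\mathbf y^\star\rangle=\sum_{i\ne k} a_i(f_i-f_k)(z_i-y_i^\star)+f_k\langle\mathbf a,\mathbf z-\mathbf y^\star\rangle .
$$

A summand with $i\notin\mathcal D$ vanishes, because $z_i=\tilde y_i=y^\star_i$. For $i\in\mathcal D$, either $z_i=y_i^\star$ and the summand vanishes, or $z_i=\tilde y_i$ and it equals $a_i|f_i-f_k|$ by (2). Every $i\in\mathcal D\setminus F$ is in the second case and has $a_i\ge w$. Since $0<f_k\le1$, we obtain

$$
\langle\mathbf c,\mathbf z-\mathbf y^\star\rangle\ge w\Big(\sum_{i\in\mathcal D\setminus F}|f_i-f_k|-1\Big)>0.
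$$

The last inequality follows from (3), as $|\mathcal D\setminus F|\ge m$ and $k\notin\mathcal D$. This contradicts the optimality of $\mathbf y^\star$. $\square$

The original statement follows for every $n$, with its original constants.

**Corollary 2.2** (Theorem 4.1 of [2])**.** *Assume **A1** and **A2**, and let $b=\gamma n$ with $\gamma\in(0,\frac12)$. With probability at least $1-\lceil2\sqrt n\rceil e^{-\sqrt n/8}$,*

$$
\sum_{i\in\mathcal U}y_i^\star\ge|\mathcal U|-4\sqrt2\,n^{3/4}\qquad\text{and}\qquad\sum_{i\in\mathcal L}y_i^\star\le4\sqrt2\,n^{3/4}.
$$

*Proof.* The nonnegative numbers $|\mathcal U|-\sum_{i\in\mathcal U}y_i^\star$ and $\sum_{i\in\mathcal L}y_i^\star$ add up to $|\mathcal D|$. On the event of **Theorem 2.1**, we have $|\mathcal D|^2\le n\cdot11\sqrt n\le 32n^{3/2}$. That event fails with probability at most $e^{-\sqrt n}\le\lceil2\sqrt n\rceil e^{-\sqrt n/8}$. $\square$

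## 3 Practical aspects of the exchange

The exchange is deterministic, and it uses (3) only with $j=k$. It can therefore be applied to any given instance with weights and distinct ratios in $(0,1]$ and a fractional LP optimum. Suppose that the $m$ smallest weights sum to more than 1, and that so do the $m$ smallest distances $|f_i-f_k|$ with $i\ne k$. Then every optimal solution satisfies

$$
\sum_{i\in\mathcal U}(1-y_i)+\sum_{i\in\mathcal L}y_i\le2m-1.
$$

Sorting the two lists finds the least such $m$, if one exists. The inequality can then be added to (1) with no loss of optimality, and the opposite branch need not be explored.

## 4 Conclusions

The data-free guarantee for PMVB follows from a single property of the random instance: no $\lceil5\sqrt n\rceil$ items have a small total weight or a small total distance from the threshold ratio. The volume of a simplex establishes this property, and one greedy refill turns it into an $O(\sqrt n)$ bound on the number of wrong predictions. We do not claim that this order is optimal.

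## References

[1] R. Beier and B. Vöcking. Probabilistic analysis of knapsack core algorithms. In *Proceedings of SODA*, 2004.

[2] Y. Chen, W. Gao, W. Zhang, D. Ge, H. Liu, and Y. Ye. Data-driven mixed integer optimization through probabilistic multi-variable branching. arXiv:2305.12352, 2023. Numbering follows the version of April 2025.

[3] G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2), 1957.

[4] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192, 2020.

[5] A. V. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. In *Proceedings of STOC*, 1984.

[6] C. Jin. An improved FPTAS for 0-1 knapsack. arXiv:1904.09562, 2019.

[7] G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, volume 1, pages 489–504, 1982.

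## A The data-driven theorems of [2]

Theorem 3.1 of [2] is Chebyshev's inequality applied to the fraction of correct predictions.

Theorem 2.1 of [2] concerns classifiers $\hat y_j$ trained by empirical risk minimization and applied to a new instance with parameter $\xi$. With $\mathcal U=\{j:\hat y_j(\xi)=1\}$, its first inequality asserts that, for $t\ge0$,

$$
\mathbb P\Big\{\sum_{j\in\mathcal U}y_j^\star(\xi)<(1-\delta)\sum_{j\in\mathcal U}\Delta_j^\delta-t\Big\}\le e^{-2t^2/|\mathcal U|}. \tag{4}
$$

Here $\Delta_j^\delta$ is the training accuracy minus a VC penalty, and it is required to be positive. Suppose that, given the training sample and the predictions, the events $\{\hat y_j(\xi)=y_j^\star(\xi)\}$ are independent with probabilities at least $(1-\delta)\Delta_j^\delta$. Then (4), under that conditioning, is Hoeffding's inequality itself.

The hypothesis printed in [2] is instead independence for each fixed $\xi$, and this does not suffice. Let $\xi$ be uniform on $[-1,1]\setminus\{0\}$ and minimize $-\xi\sum_jy_j$ over $\{0,1\}^n$. The unique solution is $y_j^\star(\xi)=\mathbb I\{\xi>0\}$. For each $j$, use the class consisting of the constant 1 and the function $\mathbb I\{\xi\ne1\}$, which has VC dimension 1. The constant always minimizes the empirical risk, so take $\hat y_j\equiv1$ and $\mathcal U=[n]$. For fixed $\xi$, the events above are deterministic and hence independent.

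Set $\delta=1/2$ and $t=n/16$. The $\Delta_j^\delta$ share a value $\Delta$, which tends to $1/2$ in probability as the sample grows. For a large enough sample, the event $\{\Delta\ge1/4,\ \xi<0\}$ has probability at least $1/4$, whether or not we condition on the requirement $\Delta>0$. On this event,

$$
\sum_j y_j^\star(\xi)=0<\frac{n\Delta}{2}-\frac n{16}.
$$

So the left side of (4) is at least $1/4$, whereas its right side is $e^{-n/128}<1/4$ for $n\ge200$.
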